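# How Much Does a Neural Code Gain from Knowing the Task?

Claude

*Autonomous unpublished manuscript*

## Abstract

When a linear system is observed through Poisson neurons with Gaussian tuning functions, the best tuning depends on the task. We determine how much this dependence is worth in neurons and spikes, for dense (continuum) populations, linear-Gaussian plants and quadratic costs. For a scalar stimulus, one fixed population of box-shaped tuning functions is at least as good as every single-width Gaussian population with the same neuron density and peak rate and no larger population rate. This holds for every plant and horizon, in control cost, filtering error and mutual information alike. For an $n$-dimensional stimulus with $n\ge2$, suppose a fixed code with convex receptive fields must match all Gaussian codes of unit budget, arbitrary orientation and smallest width at least $\varepsilon$. The budget it needs is of order $\varepsilon^{-3/2}$ for $n=2$, $\varepsilon^{-2}/\log(1/\varepsilon)$ for $n=3$ and $\varepsilon^{-2}$ for $n\ge4$. The upper and lower bounds agree up to factors depending only on $n$.

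## 1 Introduction

A sensory population serves many behaviours. It can be retuned for each of them, or it can keep one code and leave the specialisation to the circuits that read it. The value of retuning is then the amount of extra resources that a fixed code needs in order to do equally well.

Susemihl, Meir and Opper [1] showed that dense Gauss-Poisson codes optimised for control differ from those optimised for estimation, even though certainty equivalence holds. They identified two causes. The horizon and the initial uncertainty shift the best compromise between frequent and precise spikes, and anisotropic costs reward precision in particular directions. Optimal Gaussian widths have also been studied for static [2] and dynamic [3] estimation. Harel and Meir [4] optimised multivariate Gaussian tuning for a static stimulus under the two resource constraints we use below. In all of these works the code is chosen after the problem is known.

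We show that the two causes have very different weight. The first is tied to the Gaussian shape: for a scalar stimulus, a single box-shaped code matches every task-tuned width at no extra cost (Theorem 1). The second persists for all dense codes with convex receptive fields, and we find its exact order in each dimension (Theorem 2).

Binary and step-like tuning functions are known to perform well for static stimuli and short decoding times [5, 6]. To our knowledge, no comparison valid for all plants, costs and horizons has been given. Ordering observation models by their performance on all tasks goes back to Blackwell [7], and a related price of universality was recently studied for vector quantisation [8].

Section 1.1 describes the model, and Section 2 develops tools for comparing codes on all tasks at once. Section 3 proves the main results and Section 4 discusses their scope.

### 1.1 Codes, Tasks and Domination

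A *task* consists of a plant of any dimension with Gaussian initial state,
$$dX_t=(AX_t+BU_t)\,dt+D^{1/2}dW_t,$$
a stimulus $FX_t\in\mathbb R^n$, and a cost
$$\int_0^T\big(X_t^\top QX_t+U_t^\top RU_t\big)dt+X_T^\top Q_TX_T,\qquad Q,Q_T\succeq0,\quad R\succ0 .$$

A *dense code* is a finite measure $\kappa$ on a measurable family of shapes $f:\mathbb R^n\to[0,1]$. Neurons with shape in $df$ and centre in $d\theta$ fire at total rate $f(FX_t-\theta)\,\kappa(df)\,d\theta$. The *density* $|\kappa|$ is the peak rate times the number of neurons per unit volume. The *population rate* $\hat\lambda=\int\|f\|_1\,\kappa(df)$ is assumed finite. When there is only one shape, we write $\kappa$ for the density.

Equivalently, the times and shapes $(t_i,f_i)$ of the spikes form a Poisson process of intensity $\|f\|_1\kappa(df)\,dt$, independent of $X_0$ and $W$. The $i$-th spike comes from the centre
$$\theta_i=FX_{t_i}-V_i,\tag{1}$$
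where the $V_i$ are independent with densities $f_i/\|f_i\|_1$. Controls are square-integrable causal functions of the triples $(t_i,f_i,\theta_i)$. We write $J$ for the optimal expected cost. One code *dominates* another if its $J$ is no larger on every task.

A code is *unimodal* if every set $\{f>\alpha\}$ of each of its shapes is convex. A *Gaussian code* has the single shape $\exp(-\frac12x^\top P^{-1}x)$, and so $\hat\lambda=\kappa(2\pi)^{n/2}\sqrt{\det P}$. For $n=1$ we write $P=p^2$. A *Gaussian mixture* may use many matrices $P$.

## 2 Stochastic Control from Spikes

By linearity, the controller can subtract the effect of its past actions from (1). By induction over the spikes, it therefore has the same information as an observer of the uncontrolled plant. Hence the mean error covariance
$$\bar\Sigma_t=\mathbf E\,\mathrm{cov}[X_t\mid\text{spikes up to }t]$$
does not depend on the control, whatever the shapes. Let $-\dot S=Q+A^\top S+SA-SBR^{-1}B^\top S$ with $S_T=Q_T$. Completing the square as in [1, 9] gives
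$$J=\mathbf E[X_0^\top S_0X_0]+\int_0^T\mathrm{Tr}(DS_t)\,dt+\int_0^T\mathrm{Tr}\big(S_tBR^{-1}B^\top S_t\bar\Sigma_t\big)dt.\tag{2}$$
Thus a code whose $\bar\Sigma_t$ is no larger in the semidefinite order, for all plants and times, dominates.

Conversely, some estimation errors are limits of control costs. Fix $\xi\neq0$ and take $A=Q=0$, $B=I$, $D\xi=0$, $Q_T=\xi\xi^\top$ and $R=rI$. Then $S_t=s_t\xi\xi^\top$ with $s_t=r/(r+|\xi|^2(T-t))$. Writing $e_t=\xi^\top\bar\Sigma_t\xi$, we have
$$J=s_0\,\mathbf E(\xi^\top X_0)^2+\int_0^T\dot s_t\,e_t\,dt\;\longrightarrow\;e_T\qquad(r\to0).\tag{3}$$
The limit uses $e^{-\hat\lambda(T-t)}e_t\le e_T\le e_t$. The first of these inequalities comes from the event that no spike occurs in $(t,T]$.

From now on the plant is uncontrolled, and $I_t$ is the mutual information between $X_t$ and the observations up to time $t$.

### 2.1 Comparing Gauss-Poisson Observations

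Let $\nu$ be a finite measure on positive semidefinite $n\times n$ matrices. In the *Gaussian experiment* $\nu$, points $(s,\Lambda)$ arrive with Poisson intensity $ds\,\nu(d\Lambda)$. Each point is observed together with $\Lambda^{1/2}FX_s$ plus independent standard Gaussian noise. Define the *gain*
$$G_\nu(\Sigma)=\int\Lambda(I+\Sigma\Lambda)^{-1}\nu(d\Lambda),\qquad\Sigma\succ0 .$$
A Gaussian mixture is such an experiment, with gain
$$G(\Sigma)=(2\pi)^{n/2}\int\sqrt{\det P}\,(\Sigma+P)^{-1}\kappa(dP).\tag{4}$$

**Lemma 1.** *Suppose $G_\nu(\Sigma)\succeq G_{\nu'}(\Sigma)$ for all $\Sigma\succ0$. Then $\bar\Sigma^\nu_t\preceq\bar\Sigma^{\nu'}_t$ for all plants and times. If moreover $n=1$ and both measures have bounded support, then $I^\nu_t\ge I^{\nu'}_t$. Conversely, domination between Gaussian mixtures implies this ordering of their gains.*

*Proof.* Let $\omega$ be the set of points in $[0,t]$ under $\nu'+\alpha(\nu-\nu')$, where $0\le\alpha\le1$. Let $\mathcal F(\omega)$ be a functional bounded by a multiple of $1+\#\omega$. Termwise differentiation of the Poisson series gives the perturbation formula [10]
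$$\frac{d}{d\alpha}\mathbf E\,\mathcal F(\omega)=\mathbf E\int_0^t\!\!\int\big[\mathcal F(\omega\cup\{(s,\Lambda)\})-\mathcal F(\omega)\big](\nu-\nu')(d\Lambda)\,ds .$$

Take $\mathcal F$ to be the posterior covariance of $X_t$, which depends only on $\omega$. Given the observations at $\omega$, let $\Sigma$ be the covariance of $FX_s$ and $\Xi$ the cross-covariance of $X_t$ with $FX_s$. The bracket is $-\Xi\Lambda(I+\Sigma\Lambda)^{-1}\Xi^\top$. Its integral over $\Lambda$ is $-\Xi(G_\nu-G_{\nu'})(\Sigma)\Xi^\top\preceq0$. For singular $\Sigma$, the same sign follows by monotone convergence from $\Sigma+\delta I$.

For $n=1$, take $\mathcal F$ to be the information about $X_t$ given $\omega$. Let $\Sigma'\le\Sigma$ be the variance of $FX_s$ when $X_t$ is also known. The bracket is now
$$\frac12\log\frac{1+\Sigma\Lambda}{1+\Sigma'\Lambda}=\frac12\int_{\Sigma'}^{\Sigma}\frac{\Lambda}{1+\sigma\Lambda}\,d\sigma,$$
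whose integral against $\nu-\nu'$ is nonnegative.

For the converse, a static plant with $F=I$ and prior covariance $\Sigma$ has $\bar\Sigma_T=\Sigma-T\,\Sigma G(\Sigma)\Sigma+O(T^2)$. Apply (3) and let $T\to0$. ∎

### 2.2 Error and Mutual Information for Log-Concave Tuning

For a general shape the posterior is no longer Gaussian. If the shape is log-concave, we can still credit each spike with the curvature of the log-tuning function at the true stimulus.

**Lemma 2.** *Consider a code with density $\kappa$ and shape $f=e^{-\psi}$, where $\psi$ is convex and $C^2$. Let $\nu$ be the image of the measure $\kappa f(v)\,dv$ under $v\mapsto\nabla^2\psi(v)$. Then $\bar\Sigma_t\preceq\bar\Sigma_t^\nu$. If $\nabla^2\psi$ is bounded, then also $I_t\ge I_t^\nu$.*

We use two published inequalities for a probability density $e^{-\Psi}$ with $\nabla^2\Psi\succ0$.

- The Brascamp–Lieb inequality [11] states that $\mathrm{var}(u)\le\mathbf E[\nabla u^\top(\nabla^2\Psi)^{-1}\nabla u]$ for $C^1$ functions $u$ of finite variance.
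- The reverse log-Sobolev inequality [12] states that $\frac12\mathbf E\log\det\nabla^2\Psi$ is at most the entropy of the standard Gaussian minus the entropy of $e^{-\Psi}$.

*Proof.* Condition on the spike times. Write $X_t=x+L\zeta$ and $FX_{t_i}=x_i+L_i\zeta$, with $\zeta$ a finite-dimensional standard Gaussian vector. The posterior $e^{-\Psi}$ of $\zeta$ given the centres $\theta=(\theta_i)$ has
$$H:=\nabla^2\Psi=I+\sum_iL_i^\top\,\nabla^2\psi(x_i+L_i\zeta-\theta_i)\,L_i .$$
By Brascamp–Lieb, $\mathrm{cov}[X_t\mid\theta]\preceq\mathbf E[LH^{-1}L^\top\mid\theta]$.

Averaging over $\theta$ restores the joint law of $(\zeta,\theta)$. Under this law, the argument of $\nabla^2\psi$ is the noise $V_i$ of (1). The points $(t_i,\nabla^2\psi(V_i))$ are Poisson with intensity $ds\,\nu(d\Lambda)$, and $H$ is the posterior precision of $\zeta$ in the Gaussian experiment with these points. This proves the first claim.

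For the second, split $\zeta=(\zeta_1,\zeta_2)$ orthogonally with $\zeta_2\in\ker L$, so that $\zeta_1$ and $X_t$ determine each other. Put $\tilde H=H_{11}-H_{12}H_{22}^{-1}H_{21}$, and let $e^{-\Psi_1}$ be the posterior of $\zeta_1$. Differentiating under the integral and applying Brascamp–Lieb in $\zeta_2$ gives
$$\nabla^2\Psi_1=\mathbf E[H_{11}\mid\zeta_1,\theta]-\mathrm{cov}[\nabla_{\zeta_1}\Psi\mid\zeta_1,\theta]\succeq\mathbf E[\tilde H\mid\zeta_1,\theta].$$
Apply the reverse log-Sobolev inequality to $\Psi_1$, average over the observations, and use the concavity of $\log\det$. This yields $I_t\ge\frac12\mathbf E\log\det\tilde H=I^\nu_t$. ∎

## 3 Task-Independent Codes for Estimation and Control

Following [4], we bound both the density and the population rate. By choosing units of time and stimulus, we may take the bounds to be $1$ and $(2\pi)^{n/2}$. We accordingly define the *size* of a code as
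$$M=\max\big(|\kappa|,\ \hat\lambda/(2\pi)^{n/2}\big).$$
For $0<\varepsilon\le\frac12$, let $\mathcal G_\varepsilon$ be the set of Gaussian codes with density $1$, $\det P\le1$ and $P\succeq\varepsilon^2I$. An organism that retunes may choose the best member of $\mathcal G_\varepsilon$ for each task.

The table gives the least size of a fixed code that dominates all of $\mathcal G_\varepsilon$. The implied constants depend only on $n$.

| Fixed code | $n=1$ | $n=2$ | $n=3$ | $n\ge4$ |
|---|---|---|---|---|
| Gaussian mixture | $\frac1\pi\log\frac1\varepsilon+O(1)$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |
| Any unimodal dense code | $1$ | $\Theta(\varepsilon^{-3/2})$ | $\Theta(\varepsilon^{-2}/\log\frac1\varepsilon)$ | $\Theta(\varepsilon^{-2})$ |

The second row is our main result. The first serves as a benchmark, and we derive it now from Lemma 1 and (4).

For $n=1$, put $\Sigma=e^{2z}$. A Gaussian mixture dominates $\mathcal G_\varepsilon$ exactly when
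$$\int\mathrm{sech}(z-\log p)\,\kappa(dp)\ge\mathrm{sech}\big(\mathrm{dist}(z,[\log\varepsilon,0])\big)\quad\text{for all }z .$$
Integrating over $z$ gives $M\ge1+\frac1\pi\log\frac1\varepsilon$. Conversely, give $\log p$ density $1/\pi$ on $[\log\varepsilon,0]$ and a unit atom at each end. The condition then holds because $\frac1\pi\int_y^\infty\mathrm{sech}\le\mathrm{sech}\,y$ for $y\geq0$. This code has size $2+\frac1\pi\log\frac1\varepsilon$.

For $n\ge2$ and a unit vector $u$, define a member of $\mathcal G_\varepsilon$ with determinant one by
$$P_u=\varepsilon^2uu^\top+\varepsilon^{-2/(n-1)}(I-uu^\top).$$
Compare $u^\top G(\Sigma)u$ for a dominating mixture and for $P_u$. Let $\Sigma$ tend first to infinity on $u^\perp$ and then to zero along $u$. This gives
$$\int\frac{\sqrt{\det P}}{u^\top Pu}\,\kappa(dP)\ge\varepsilon^{-2}.$$
The spherical mean of $(u^\top Pu)^{-n/2}$ is $(\det P)^{-1/2}$, so the mean of $(u^\top Pu)^{-1}$ is at most $(\det P)^{-1/n}$. Hence $\varepsilon^{-2}\le\int(\sqrt{\det P})^{1-2/n}d\kappa\le M$, by Hölder's inequality. The code with $P=I$ and density $\varepsilon^{-2}$ attains this bound, since $\varepsilon^{-2}(\Sigma+I)^{-1}\succeq(\Sigma+\varepsilon^2I)^{-1}$.

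### 3.1 One Code for All Tuning Widths

A Gaussian tuning function has one length scale, which sets both the frequency and the precision of its spikes. A box has edges at every scale. Its decoder can blur those edges to the scale that the task requires, and the next theorem shows that this suffices.

Let $f_{w,b}$ be the indicator of $[0,w]$ convolved with $\mathcal N(0,b^2)$. The case $b=0$ is the sharp box.

**Theorem 1.** *Let $n=1$ and $0\le b\le w/10$. Let $p>0$ satisfy $\sqrt2\,b\le p\le w/\sqrt{2\pi}$. Compare the code of shape $f_{w,b}$ with the Gaussian code of width $p$, both of density $\kappa$. For every task and every time $t$,*
$$\bar\Sigma_t^{\rm box}\preceq\bar\Sigma_t^{\rm Gauss},\qquad I_t^{\rm box}\ge I_t^{\rm Gauss},\qquad J^{\rm box}\le J^{\rm Gauss}.$$

The upper limit on $p$ says that the Gaussian code fires no faster than the box code, and it cannot be relaxed. Indeed, for a static scalar state of prior variance $\sigma$, any dense code has error at least $\sigma e^{-\hat\lambda T}$. A Gaussian code of rate $\hat\lambda'>\hat\lambda$ has error at most $\sigma e^{-\hat\lambda'T}+p^2$, which is smaller for large $\sigma$. Together with (3) and the choice $w=\sqrt{2\pi}$, $b=0$, this gives the entry $1$ in the table.

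*Proof.* By Lemma 1 and (2), it suffices to show that the box code is at least as good, in $\bar\Sigma_t$ and $I_t$, as a Gaussian experiment with bounded precisions and gain
$$G(\sigma)\ge\frac{\sqrt{2\pi}\,\kappa p}{\sigma+p^2}\qquad\text{for all }\sigma>0.\tag{5}$$

**Broad widths, $p\ge w/(3\sqrt2)$.** The noise in (1) has variance
$$v=\frac{w^2}{12}+b^2\le\frac{w^2}{6\sqrt\pi}\le\frac{wp}{\sqrt{2\pi}}.$$
Given the spike times, the best affine estimator has the same error covariance as under Gaussian noise of variance $v$. This bounds $\bar\Sigma_t$ from above. It also bounds $I_t$ from below, since Gaussians maximise entropy at given covariance. The corresponding gain is $\kappa w/(\sigma+v)$. It satisfies (5) because $w\ge\sqrt{2\pi}\,p$ and $wp\ge\sqrt{2\pi}\,v$.

**Narrow widths, $p<w/(3\sqrt2)$.** Put $q=p/\sqrt2\ge b$ and $a=w/q>6$. Add independent $\mathcal N(0,q^2-b^2)$ noise to each observed centre. This can only make the code worse, and it turns the shape into
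$$f_{w,q}(qx)=\Phi(x)-\Phi(x-a),$$
where $\Phi$ and $\varphi$ are the standard normal distribution function and density. This shape is log-concave with $-(\log f_{w,q})''\le q^{-2}$, so Lemma 2 applies. It remains to bound the resulting gain, which we do in three steps.

*Step 1: a single edge.* Let $g=\varphi/\Phi$ and $h=-g'=g(x+g)$. For a standard normal $Z$ we have $h(x)=1-\mathrm{var}[Z\mid Z\le x]$, so $0<h<1$. We claim that
$$j:=\int\Phi h=\int\frac{\varphi^2}{\Phi}>0.9,\qquad\int\Phi h^2=\frac j2.\tag{6}$$
The two expressions for $j$ agree by integration by parts. Since $h'=g-h(x+2g)$, a second integration by parts gives
$$\int\Phi h^2=\int\Phi g\,(gh+h')=\int\Phi g^2-\int\Phi h^2,$$
which proves the last identity in (6).

By symmetry, $2j=\int\varphi^2/[\Phi(1-\Phi)]$. For independent standard normals $Z_1,Z_2$,
$$\int x^{2k}\,\Phi(1-\Phi)=\frac{\mathbf E\max(Z_1,Z_2)^{2k+1}}{2k+1}.$$
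The maximum is distributed as $(Z_1+|Z_2|)/\sqrt2$. For $k=0,1,2$ these integrals therefore equal $1$, $\frac56$ and $\frac{43}{20}$, each divided by $\sqrt\pi$. Cauchy–Schwarz gives
$$2j\ge\frac{\big(\int(1+x^2/8)\,\varphi\big)^2}{\int(1+x^2/8)^2\,\Phi(1-\Phi)}=\frac{(81/64)\sqrt\pi}{1+\frac5{24}+\frac{43}{1280}}>1.8 .$$

*Step 2: the effect of the other edge.* Write $\Phi(x)-\Phi(x-a)=\Phi(x)(1-\eta(x))$, with $\eta(x)=\Phi(x-a)/\Phi(x)$. Then $\eta'=\eta\delta$, where $\delta(x)=g(x-a)-g(x)$.

From $0<h<1$ and $g(0)<1$ we obtain $-x\le g(x)\le1+\max(-x,0)$ and $\delta'>-1$. For $x\le3$ it follows that $\delta\ge2$, so $\eta''=\eta(\delta^2+\delta')>0$. Hence, for $x\le3$,
$$\eta\le\frac{\Phi(-3)}{\Phi(3)}<0.002,\qquad-\big(\log[\Phi(1-\eta)]\big)''=h+\frac{\eta''}{1-\eta}+\frac{\eta'^2}{(1-\eta)^2}\ge h .$$

*Step 3: the gain.* The regions $x\le3$ and $x\ge a-3$ are disjoint and contribute equally. Also $\int_3^\infty\Phi h\le g(3)<0.005$. Since $\Lambda/(1+\sigma\Lambda)$ increases with $\Lambda$, Step 2, Cauchy–Schwarz and (6) give
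$$G(\sigma)\ge\frac{1.996\,\kappa}{q}\int_{-\infty}^3\frac{\Phi h}{1+\sigma h/q^2}\ge\frac{1.996\,\kappa}{q}\cdot\frac{(j-0.005)^2}{j\,\big(1+\sigma/(2q^2)\big)} .$$
Now $(j-0.005)^2/j>0.89$ and $1.996\times0.89>1.776>\sqrt\pi$. Substituting $q=p/\sqrt2$ yields (5). ∎

### 3.2 The Cost of Ignoring Anisotropy

In several dimensions the task selects a direction as well as a scale, and a convex receptive field cannot have a flat edge facing every direction. Define
$$\Gamma_2=\varepsilon^{-3/2},\qquad\Gamma_3=\frac{\varepsilon^{-2}}{\log(1/\varepsilon)},\qquad\Gamma_n=\varepsilon^{-2}\quad(n\ge4).$$
Below, $c$ and $C$ are positive constants that depend only on $n$ and may change from line to line.

**Theorem 2.** *Let $n\ge2$ and $0<\varepsilon\le\frac12$.*

*(a) There is a code of size at most $C\,\Gamma_n$, with a single radially symmetric log-concave shape, that dominates every member of $\mathcal G_\varepsilon$.*

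*(b) For every unimodal dense code of size $M>0$, there are a task and a member of $\mathcal G_\varepsilon$ with $\det P=1$ such that*
$$J^{\rm code}\ge c\,\frac{\Gamma_n}{M}\,J^{\rm Gauss}>0 .$$

Thus a size of order $\Gamma_n$ is needed even to come within a constant factor of the task-tuned cost.

*Proof of (a).* Take $\psi(x)=|x|^{2k}$ with $k=\lceil1/\varepsilon\rceil$, and $f=e^{-\psi}$. Then $\|f\|_1\le C$. The shell $1\le|x|\le1+\frac1{2k}$ has thickness at least $\varepsilon/3$, and $f\ge e^{-e}$ on it. With $u=x/|x|$,
$$\nabla^2\psi=2k|x|^{2k-2}\big(I+(2k-2)uu^\top\big),$$
so on the shell $(\nabla^2\psi)^{-1}\preceq\varepsilon^2I+\varepsilon(I-uu^\top)$.

Fix $\Sigma\succ0$ and $z\ne0$. Put $y=(\Sigma+\varepsilon^2I)^{-1}z$ and $m=z^\top y\ge\varepsilon^2|y|^2$, and let $\vartheta$ be the angle between $u$ and $y$. By Cauchy–Schwarz, on the shell,
$$z^\top\big(\Sigma+(\nabla^2\psi)^{-1}\big)^{-1}z\ge\frac{m^2}{m+\varepsilon|y|^2\sin^2\vartheta}\ge\frac{\varepsilon\,m}{\varepsilon+\sin^2\vartheta}.$$
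Integrating over the part of the shell where $\sqrt\varepsilon\le\vartheta\le1$, the experiment of Lemma 2 satisfies
$$z^\top G(\Sigma)z\ge c\,\kappa\,\varepsilon^2m\int_{\sqrt\varepsilon}^1\vartheta^{n-4}d\vartheta\ge\frac{c\,\kappa\,m}{\Gamma_n}.$$
For $\kappa=C\,\Gamma_n$ we obtain $G(\Sigma)\succeq(2\pi)^{n/2}(\Sigma+\varepsilon^2I)^{-1}$. By (4), this is at least the gain of each member of $\mathcal G_\varepsilon$. Lemmas 1 and 2 finish the proof. ∎

For (b) we need two geometric estimates. For a convex body $K\subset\mathbb R^n$, define the cap volume
$$v_K(\xi)=\big|\{x\in K:\ \xi^\top x\ge\max_{x'\in K}\xi^\top x'-1\}\big| .$$

**Lemma 3.** *If $|K|=\ell^n$, the mean of $v_K(\xi)$ over the ball $|\xi|\le a$ is at most $C\ell^n\min\{1,(a\ell)^{-(n+1)/2}\}$.*

We use a theorem of Bárány and Larman [13]: if $|K|=1$, the union of all intersections of $K$ with half-spaces that have volume at most $\delta$ has volume at most $C\delta^{2/(n+1)}$. We transfer this from points to directions with the gradient of the log-Laplace transform, a device used by Klartag [14].

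*Proof.* By scaling we may take $\ell=1$, so $v_K\le1$. Let $\mu_\xi$ be the probability measure on $K$ with density proportional to $e^{\xi^\top x}$, and let $m(\xi)$ be its mean. The map $m$ is the gradient of a strictly convex function, so it is injective. Its Jacobian matrix is $\mathrm{cov}(\mu_\xi)$.

The density of $\mu_\xi$ is at most $e/v_K(\xi)$. Comparing its entropy with that of a Gaussian of the same covariance gives
$$\det\mathrm{cov}(\mu_\xi)\ge c\,v_K(\xi)^2.$$

For $\xi\neq0$, call $\max_{x'\in K}\xi^\top x'-\xi^\top x$ the depth of $x$. Let $\mathcal V(s)$ be the volume of the points of $K$ with depth at most $s$. Contracting $K$ towards a point of depth zero shows that $\mathcal V(s)/s^n$ is nonincreasing. Hence $s\mathcal V'\le n\mathcal V$, and
$$\int_0^\infty se^{-s}\mathcal V'\,ds\le n\int_0^\infty e^{-s}\mathcal V\,ds=n\int_0^\infty e^{-s}\mathcal V'\,ds .$$
So $m(\xi)$ has depth at most $n$, and it lies in a cap of volume $\mathcal V(n)\le n^nv_K(\xi)$.

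For $E_v=\{\xi\ne0:v<v_K(\xi)\le2v\}$, a change of variables and the Bárány–Larman theorem now give
$$c\,v^2|E_v|\le|m(E_v)|\le Cv^{2/(n+1)} .$$
Summing dyadically, $|\{v_K>v\}|\le Cv^{-2n/(n+1)}$. Since $2n/(n+1)>1$, the required mean is at most
$$\int_0^\infty\min\{1,Ca^{-n}v^{-2n/(n+1)}\}\,dv\le Ca^{-(n+1)/2}.\qquad∎$$

Next, for $\xi\ne0$, let $\rho=\rho_{K,\xi}$ be the density of the image of Lebesgue measure on $K$ under $x\mapsto\xi^\top x$. Put
$$H_K(\xi)=\int\big(\sqrt{\rho(y+1)}-\sqrt{\rho(y)}\big)^2dy .$$

**Lemma 4.** *The mean of $H_K(\xi)$ over $|\xi|\le1/\varepsilon$ is at most $C(1+|K|)/\Gamma_n$.*

*Proof.* By Brunn's theorem, $\rho^{1/(n-1)}$ is concave on its support. Therefore $|(\log\rho)'|\le(n-1)/\Delta$ almost everywhere on the support, where $\Delta$ is the distance to the nearer endpoint.

Let $z$ be whichever of $y$ and $y+1$ has the larger value of $\rho$. The integrand of $H_K$ is at most $\rho(z)$. If $\rho(z)>0$ and $\Delta(z)\ge2$, the two values of $\log\rho$ differ by at most $2(n-1)/\Delta(z)$, so the integrand is at most $\rho(z)(n-1)^2/\Delta(z)^2$. Hence
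$$H_K(\xi)\le2\int\rho\,\min\{1,n^2/\Delta^2\}\le4n^2\int_1^\infty\big[v_K(\xi/s)+v_K(-\xi/s)\big]\frac{ds}{s^3}.$$
By Lemma 3, with $|K|=\ell^n$, the mean of the right-hand side is at most
$$C\,\ell^{n-2}\varepsilon^2\int_{\varepsilon/\ell}^\infty\min\{1,s^{(n+1)/2}\}\,\frac{ds}{s^3}.$$
The integral is at most $2\sqrt{\ell/\varepsilon}$ for $n=2$, at most $\frac12+\log_+(\ell/\varepsilon)$ for $n=3$, and at most $C$ for $n\ge4$. In each case the product is at most $C(1+\ell^n)/\Gamma_n$. ∎

*Proof of Theorem 2(b).*

*Step 1: choosing a direction.* For each spike, draw a level $\alpha_i$ uniformly from $[0,f_i(V_i)]$ and reveal it to the decoder. This can only reduce the error. Spikes of type $(f,\alpha)$ now arrive at rate $|K|\,\kappa(df)\,d\alpha$, where $K=\{f>\alpha\}$, and their noise is uniform on $K$. The types that occur have $0<|K|<\infty$, so $K$ is a convex body up to a null set.

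We have $\iint(1+|K|)\,\kappa(df)\,d\alpha=|\kappa|+\hat\lambda\le CM$. By Lemma 4, there is a vector $\xi$ with $0<|\xi|\le1/\varepsilon$ such that
$$T\iint H_K(\xi)\,\kappa(df)\,d\alpha\le1,\qquad\text{where }T=\frac{\Gamma_n}{CM}.\tag{7}$$

*Step 2: the task.* Let $\Pi$ be the orthogonal projection onto $\xi^\perp$. Take horizon $T$, $A=0$, $F=I$, $D=\beta^2\Pi$ and $X_0\sim\mathcal N(0,|\xi|^{-2}I)$, with $\beta$ to be chosen. Then $Y=\xi^\top X_t$ is constant in time, standard normal, and independent of $\Pi X$.

The Gaussian code $P_u$ with $u=\xi/|\xi|$ observes $Y$ with noise variance at most $1$ at each spike. Its number of spikes $N$ is Poisson with mean at least $T$. Its mean squared error for $Y$ is therefore positive and at most $\mathbf E(1+N)^{-1}\le1/T$.

*Step 3: the error of the fixed code.* Given $Y=y$, the times, types and projections $\tau_i=\xi^\top\theta_i$ form a Poisson process of intensity $\rho_{K,\xi}(y-\tau)\,dt\,\kappa(df)\,d\alpha\,d\tau$. Poisson processes with intensities $\lambda_0,\lambda_1$ have Hellinger affinity $\exp(-\frac12\int(\sqrt{\lambda_0}-\sqrt{\lambda_1})^2)$. By (7), the laws for $y$ and $y+1$ are within total variation distance $\sqrt{1-e^{-1}}<0.8$.

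The remaining observations are
$$\Pi\theta_i=\beta\,\Pi W_{t_i}+\Pi(X_0-V_i).$$
Conditionally on everything except $W$, they form a nondegenerate Gaussian vector. Its covariance is proportional to $\beta^2$, and its mean depends on neither $\beta$ nor $y$. Its total variation distance from the centred vector $(\beta\Pi W_{t_i})_i$ thus tends to zero as $\beta\to\infty$. Given the spike times, the centred vector is independent of all the other data.

By dominated convergence, we can choose $\beta$ so that the laws of the full observations for $y$ and $y+1$ are within distance $0.9$, for every $y$.

We finish with Le Cam's two-point argument. Any estimator satisfies $(\hat Y-y)^2+(\hat Y-y-1)^2\ge\frac12$, so its risks at $y$ and $y+1$ sum to at least $0.05$. Integrating over $y\in[-1,0]$ gives
$$\mathbf E(\hat Y-Y)^2\ge0.05\,\varphi(1)>0.01 .$$
The ratio of the two estimation errors therefore exceeds $T/100$. By (3), so does the ratio of the control costs when $r$ is small enough. ∎

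## 4 Conclusion and Discussion

The optimal Gaussian code changes with the task, but a change in the optimum does not always mean that retuning pays. For a scalar stimulus, all the benefit of choosing the Gaussian width is available to one flat-topped population with the same budget, provided the decoder knows the task. Its edges need only be about as steep as the narrowest Gaussian it replaces.

For multivariate stimuli, the case for task-dependent coding made in [1] extends from Gaussian tuning to all unimodal dense codes. Steep edges lower the exponent in two dimensions, save a logarithm in three, and save at most a constant factor from four onwards.

The lower bound relies on tasks of arbitrary orientation. If the plant has two independent coordinates and the axes of $P$ are fixed along them, as in the examples of [1], a population containing the two extreme aspect ratios matches every intermediate one at twice the size.

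All our results concern the dense limit and tuning that stays fixed within a trial. We have not shown that the box is the best unimodal shape for each scalar task, nor compared it with Gaussian widths that adapt to the observed spikes.
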